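\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{as}{Assumption}
\newcommand{\W}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\title{Causal Effect Identification in Linear Dynamical Systems with Hidden Confounding and Feedback: A Complete Graphical Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal effects between time-series are commonly identified by applying a static criterion, such as the single-door, back-door or front-door criterion, at each frequency. Such criteria are sufficient but not necessary. We give a necessary and sufficient graphical condition for the power spectral density to determine, generically, a direct or total effect in a network of causal linear filters. The network may have directed cycles, instantaneous links, hidden confounders and Gaussian noise of unknown color, and no bound on the lags is assumed. The condition is checked by maximum flows in $O(n^5)$ operations, where $n$ is the number of nodes. If it holds, all models with the spectrum of a generic model share its effect. If it fails, the effect is undetermined on an open set of models. The criterion identifies networks that no single frequency can identify, including some with nearly twice as many links as one frequency can support. We also characterize the graphs for which the model is a locally Lipschitz function of its spectrum on an open dense set.
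\end{abstract}

\section{Introduction and literature survey}

A basic question of causal inference is whether passive observations determine the response of a system to an intervention. For static acyclic models with no functional assumptions, the back-door and front-door criteria settle special cases \cite{pearl}, and the ID algorithm settles all cases \cite{shpitser}. No comparable graphical criterion is known for static \emph{linear} models identified from their covariance. The half-trek criterion of Foygel, Draisma and Drton \cite{foygel} gives a sufficient condition and a necessary condition with a gap between them, and complete answers cover special classes such as trees \cite{gupta,trees}. Non-Gaussian noise gives more information. Under that assumption, Tramontano, Drton and Etesami \cite{tramontano} obtain a complete path criterion for acyclic graphs with confounding, and Boushehrian, Salehkaleybar and Kiyavash \cite{boushehrian} obtain a complete criterion for cyclic graphs without confounding.

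For dynamical networks with confounding, sufficient conditions come from signal selection \cite{materassi,ramaswamy}, from a frequency-domain half-trek criterion \cite{reiter}, and from a known finite lag structure \cite{thams,hochsprung}. Necessary and sufficient path conditions are available when one knows the transfer matrix from a set of excitations, together with the nodes at which they enter \cite{hendrickx,weerts}. Spectral factorization supplies this matrix for minimum-phase networks with uncorrelated noise and delayed links \cite{hayden}. It does not do so under hidden confounding, because the zeros of a noise spectrum need not be zeros of its spectral factor.

Veedu, Melbourne and Salapaka \cite{veedu} view a linear dynamic influence model as a static complex-valued model at each frequency, and they carry the three door criteria over to it. They also show that, for structure recovery, the phase contains information with no static counterpart. This raises the question of what the spectrum as a whole determines about causal effects, and whether treating the frequencies separately exhausts it.

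This article answers that question for networks of causal filters. Theorem \ref{thm:main} gives a necessary and sufficient condition, checkable in polynomial time, for the generic identifiability of each link and each total effect in an arbitrary mixed graph. To our knowledge it is the first such criterion that uses only second-order statistics. Theorem \ref{thm:stable} characterizes the graphs on which identification is stable. The gain over a single frequency has a simple source. The absence of confounding between two nodes gives one static equation, which can serve only one of the two nodes \cite{hausman,foygel}. For processes it gives an equation at every positive and negative lag, and the two halves can serve the two nodes separately. The closest earlier result is \cite{tramontano}, and our final path tests have the form used there and in \cite{hendrickx,weerts}. The new work lies in determining the sources of these paths from the spectrum alone.

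\emph{Notations:} We put $z=e^{-j\omega}$. $\W$ is the Banach algebra of functions $f(z)=\sum_{k\in\mathbb Z}f_kz^k$ with real coefficients and $\|f\|=\sum|f_k|<\infty$. Its causal and anti-causal subalgebras $\W_+$ and $\W_-$ have $f_k=0$ for $k<0$ and for $k>0$ respectively. For a matrix function, $M^*(z)=M(1/z)^T$, and $\|M\|$ is the sum of the norms of the entries. $M[I,J]$ is a submatrix and $M_v$ is row $v$. The unit row vectors are $e_w$, and the matrix units are $E_{lw}$.

\section{Preliminaries}

\subsection{Linear Dynamic Influence Models with Hidden Confounding}

Let $G$ be a mixed graph on $V=\{1,\dots,n\}$, with directed edges (links) $p\to v$, bidirected edges $v\leftrightarrow w$, and no self-loops. Directed cycles are allowed. Write $Pa(v)$ for the parents of $v$, and put
\[
S(v)=\{v\}\cup\{w:w\leftrightarrow v\},\qquad N(v)=V\setminus S(v),\qquad S(Z)=\bigcup_{w\in Z}S(w).
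\]
The observed time-series obey
\[
X(t)=\sum_{l\ge0}h(l)X(t-l)+\varepsilon(t),
\]
where $\varepsilon$ is zero-mean and wide-sense stationary with power spectral density (PSD) $\Sigma$. The matrix $H(z)=\sum_l h(l)z^l$ has entries in $\W_+$, and $H_{vp}=0$ unless $p\to v$. The matrix $\Sigma=\Sigma^*$ has entries in $\W$, and $\Sigma_{vw}=0$ for $w\in N(v)$. Thus a bidirected edge permits confounding at all lags. The pairs $\theta=(H,\Sigma)$ form a real Banach space $\mathbb B$.

\begin{as}\label{as:posed}
Every principal submatrix of $I-H(z)$ is invertible for $|z|\le1$, and $\Sigma(z)$ is positive definite for $|z|=1$.
\end{as}
\begin{as}\label{as:loops}
The matrix of absolute values $|H(0)|$ has spectral radius less than one.
\end{as}

Assumption \ref{as:posed} makes the network stable under every intervention. Assumption \ref{as:loops} restricts only instantaneous feedback, and it holds whenever each cycle contains a delay. Neither restricts $H$ when $G$ is acyclic. The \emph{models} are the points of the open set $\Theta\subset\mathbb B$ where both hold. Throughout,
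\[
A=I-H,\qquad B=A^{-1},\qquad \Psi=B\Sigma,\qquad \Phi=B\Sigma B^*.
\]
By Wiener's lemma $B$ has entries in $\W_+$. The PSD of $X$ is $\Phi$.

\subsection{Causal Effects and Generic Identifiability}

The \emph{direct effect} along $p\to v$ is $H_{vp}$. For disjoint $U,Y\subset V$, let $D=D(U,Y)$ consist of $Y$ and all nodes that have a directed path to $Y$ containing no node of $U$. The \emph{total effect} of $U$ on $Y$ consists of the rows $Y$ of
\[
F=A[D,D]^{-1}H[D,U].
\]
Under $do(X_U=x)$, the process $X_D$ is replaced by $X_D+F(x-X_U)$. Hence the total effect and the observational law determine the interventional law of $X_Y$.

Two models are \emph{equivalent} if they have the same $\Phi$. For Gaussian noise this means that they have the same observational law. An effect is \emph{identified at} $\theta$ if it takes the same value in all models equivalent to $\theta$.

\begin{defn}
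A set $\Theta_0\subset\Theta$ is \emph{generic} if it is a countable intersection of open sets and, for some direction $\varphi\in\mathbb B\setminus\{0\}$, each line $\theta+\R\varphi$ contains only finitely many points of $\Theta\setminus\Theta_0$. An effect is \emph{generically identifiable} if it is identified at every point of a generic set.
\end{defn}

A generic set is dense. It is large both in Baire category and in the measure-theoretic sense of prevalence \cite{hunt}.

\subsection{Graph definitions}

Form a directed graph $G^+$ from the links of $G$ by adding, for each $w\in V$, a node $w^+$ and edges $w^+\to k$ for all $k\in S(w)$. The paths from $w^+$ correspond to the half-treks from $w$ of \cite{foygel}. Put $W^+=\{w^+:w\in W\}$. Let $\lambda(Z,J)$ be the largest number of vertex-disjoint directed paths in $G^+$ from $Z$ to $J$, where paths of length zero are allowed, and let
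\[
r_v(Z)=\lambda(Z,Pa(v)).
\]

\begin{lemma}[\cite{woude,hendrickx}]\label{lem:rank}
Give each edge $p\to v$ of a directed graph its own indeterminate weight $M_{vp}$, and set the other entries of $M$ to zero. Then the rank of $(I-M)^{-1}[J,Z]$ is the largest number of vertex-disjoint directed paths from $Z$ to $J$.
\end{lemma}

\section{Main Results}

\subsection{Flexible Sets of Unconfounded Pairs}

Call $\{v,w\}$ an \emph{unconfounded pair} if $w\in N(v)$. For a set $\Gamma$ of unconfounded pairs, put
\[
\Gamma(v)=\{w:\{v,w\}\in\Gamma\},\qquad R_\Gamma(v)=S\big(N(v)\setminus\Gamma(v)\big).
\]

\begin{defn}
$\Gamma$ is \emph{flexible} if, for every $v\in V$,
\[
r_v\big(R_\Gamma(v)\cup\Gamma(v)^+\big)=r_v\big(R_\Gamma(v)\big)+|\Gamma(v)|.
\]
\end{defn}

\begin{lemma}\label{lem:prune}
There is a flexible set $\Gamma_{\max}$ that contains all others. It can be computed in $O(n^5)$ operations.
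\end{lemma}
\pf See Appendix \ref{app:prune}.\medskip

Write $R(v)=R_{\Gamma_{\max}}(v)$. For a pair in $\Gamma_{\max}$, a change in the filters at one node can be hidden by a change at the other. The noise sources in $R(v)$ will turn out to be absent from the noise at $v$ in every model equivalent to a generic one. They therefore play the role of external excitations for $v$.

\subsection{A Complete Criterion for Direct and Total Effects}

\begin{theorem}\label{thm:main}
Let $G$ be any mixed graph. Assign to each effect a test.
\begin{enumerate}
\item[(a)] The direct effect along $p\to v$ passes if
\[
\lambda\big(R(v),Pa(v)\big)>\lambda\big(R(v),Pa(v)\setminus\{p\}\big).
\]
\item[(b)] The total effect of $U$ on $Y$ passes if
\[
r_v\big(R(v)\cup U\big)=r_v\big(R(v)\big)\quad\text{for every }v\in D(U,Y).
\]
\end{enumerate}
An effect is generically identifiable if and only if it passes its test. More precisely, there is one generic set on which all passing effects are identified. For a failing effect, there is a nonempty open set of models, each of which lies on a smooth curve of equivalent models along which the effect has nonzero derivative.

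In particular, the whole model is generically identifiable if and only if $r_v(R(v))=|Pa(v)|$ for every $v$.
\end{theorem}
\pf See Appendices \ref{app:generic}, \ref{app:suff} and \ref{app:nec}.\medskip

The uniqueness is global: it covers all equivalent models, however distant and whatever their lags. Its proof rests on the fact that the entries of a generic model satisfy no polynomial equation with anti-causal coefficients. An equivalent model must then define a symmetry of an algebraic variety, and the graph determines these symmetries.

\subsection{Stable Identification}

Call a model \emph{regular} if it has a neighborhood on which $\|\theta_1-\theta_2\|\le C\|\Phi_1-\Phi_2\|$ for some constant $C$. The regular models form an open set.

\begin{theorem}\label{thm:stable}
The regular models are dense in $\Theta$ if and only if $\Gamma_{\max}=\emptyset$ and $r_v(N(v)^+)=|Pa(v)|$ for every $v$. In that case the whole model is also generically identifiable.
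\end{theorem}
\pf See Appendix \ref{app:stable}.\medskip

The second condition asks for a system of half-treks at each node. The static criterion of \cite{foygel} also requires an order in which the nodes can be solved. Here that requirement is replaced by $\Gamma_{\max}=\emptyset$, and the resulting condition is exact.

\begin{cor}\label{cor:twins}
Suppose that $G$ has no bidirected edges. The whole model is generically identifiable if and only if the sets $Pa(v)\cup\{v\}$ are pairwise distinct. The regular models are then dense.
\end{cor}
\pf For every $\Gamma$, the sources $R_\Gamma(v)\cup\Gamma(v)^+$ act as $V\setminus\{v\}$, and $r_v(V\setminus\{v\})=|Pa(v)|$. Removing $w$ can lower this number only if $w\in Pa(v)$. If $w$ has a parent outside $Pa(v)\cup\{v\}$, that parent replaces it. Otherwise every path from $V\setminus\{v,w\}$ to $w$ meets another parent of $v$, and the number drops. So it drops exactly when $Pa(w)\cup\{w\}\subset Pa(v)\cup\{v\}$. By the algorithm of Appendix \ref{app:prune}, $\Gamma_{\max}$ consists of the pairs for which these two sets are equal. If $\Gamma_{\max}(v)\ne\emptyset$, flexibility gives $r_v(R(v))<|Pa(v)|$. Now apply Theorems \ref{thm:main} and \ref{thm:stable}. \qed

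The same graph condition governs static models with non-Gaussian noise \cite{boushehrian}. Here it holds with Gaussian noise.

\subsection{Models with Finitely Many Lags}

The tests remain sufficient in the finite-dimensional classes used in practice, with genericity in the usual Lebesgue sense.

\begin{prop}\label{prop:fir}
Fix $L\ge0$ and $L'\ge n^2(2nL+1)$. Consider the models in which $H$ has degree at most $L$ and the noise covariances vanish beyond lag $L'$. For almost every such model, each passing effect takes the same value in all equivalent models whose filters have degree at most $L$.
\end{prop}
\pf See Appendix \ref{app:fir}.

\section{Complexity Analysis and Estimation}

Each value of $\lambda$ is a maximum flow with unit vertex capacities and costs $O(n^3)$. Once $\Gamma_{\max}$ is known, testing all links takes $O(n^2)$ flows, and testing a total effect takes $O(n)$ flows. The overall cost is $O(n^5)$, whatever the node degrees and lags.

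Identified effects can be estimated consistently. Let $\mathcal C$ be a compact set of matrices $H$ that satisfy the assumptions, and suppose it contains the true one. Given an estimate $\widehat\Phi$, let $\widehat H$ minimize
\[
\sum_{v}\sum_{w\in N(v)}\big\|[(I-\tilde H)\widehat\Phi(I-\tilde H)^*]_{vw}\big\|\qquad\text{over }\tilde H\in\mathcal C.
\]
If $\|\widehat\Phi-\Phi\|\to0$, the objective converges uniformly to a function that vanishes at $H$. Every limit point $\tilde H$ of $\widehat H$ therefore gives an equivalent model $(\tilde H,(I-\tilde H)\Phi(I-\tilde H)^*)$. By continuity, the estimate of every identified effect converges to its true value.

\section{Limitations and Future Works}

The mixed graph is assumed known. The generic set constructed for Theorem \ref{thm:main} contains no rational model. Theorem \ref{thm:stable} gives conditions under which a dense set of finite-lag models is locally identified, and Proposition \ref{prop:fir} gives global identification when the lag is bounded. A failed test proves non-identifiability on an open set, and we do not claim it for every model. That proof uses lag-zero terms, so knowing that all links are delayed may identify further effects. Finally, the estimator above is not convex. Efficient algorithms with finite-sample bounds are left open.

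\section{Worked Examples}

\emph{One confounded cause with several outcomes.} Let $x\to y_i$ and $x\leftrightarrow y_i$ for $i=1,\dots,k$, with no other edges. At a fixed frequency, put $u_i=H_{y_ix}-\Phi_{y_ix}/\Phi_{xx}$. The model imposes only
\[
u_i\bar u_l\,\Phi_{xx}=\Phi_{y_ix}\Phi_{xy_l}/\Phi_{xx}-\Phi_{y_iy_l},\qquad i\ne l.
\]
These equations are unchanged when all $u_i$ are multiplied by a common phase. So a single frequency does not determine the effects for any $k$.

For $k=2$ the pair $\{y_1,y_2\}$ is flexible, $R(y_i)=\emptyset$, and both links fail. They pass the non-Gaussian criterion of \cite{tramontano}, so the two criteria differ. For $k\ge3$, flexibility requires $|\Gamma(y_i)|\le1$. Then $x\in R_\Gamma(y_i)$, which forces $\Gamma(y_i)=\emptyset$. All links pass, and Theorem \ref{thm:stable} applies. Thus causality of the filters fixes the missing phase as soon as there are three outcomes.

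\emph{Dense feedback.} Take uncorrelated noise and all links except $i\to i+1$ for $i<n$. By Corollary \ref{cor:twins}, all $(n-1)^2$ links are generically identifiable. One frequency supplies $n^2$ real numbers, of which $n$ are needed for the noise, so it can support at most $n(n-1)/2$ complex link values.

\emph{One instrument for many causes.} Let $x_i\to y$ and $s\leftrightarrow x_i$ for $i=1,\dots,k$, where $k\ge2$. Join every two of $x_1,\dots,x_k,y$ by a bidirected edge. The only unconfounded pair is $\{s,y\}$, and $s$ has no parents, so $\Gamma_{\max}=\emptyset$. Then $R(y)$ contains every $x_i$, and all $k$ links pass. Since $r_y(N(y)^+)=1$, the condition of Theorem \ref{thm:stable} fails. Generic and stable identification are therefore different properties.

\section*{Conclusions}

We determined which direct and total effects are generically identifiable from the spectrum of a causal linear network with confounding and feedback, and when the network is stably identifiable. Both questions reduce to counting disjoint paths after the largest flexible set has been found. The spectrum as a whole identifies strictly more than its individual frequencies do.

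\appendix
\section*{Appendix}
\textbf{Table of Contents}
\begin{itemize}
\item Pruning algorithm and proof of Lemma \ref{lem:prune}: Appendix \ref{app:prune}
\item The generic set: Appendix \ref{app:generic}
\item Proof of Theorem \ref{thm:main}: Appendices \ref{app:suff} and \ref{app:nec}
\item Proof of Theorem \ref{thm:stable}: Appendix \ref{app:stable}
\item Proof of Proposition \ref{prop:fir}: Appendix \ref{app:fir}
\end{itemize}

\emph{Notation:} A \emph{link matrix} is a matrix $\delta$ with $\delta_{vp}=0$ unless $p\to v$. We write $\cL$ for the space of all matrices, \emph{not necessarily symmetric}, whose $(v,w)$ entry vanishes for $w\in N(v)$. The coefficient ring will be clear from the context.

\section{Pruning Algorithm}\label{app:prune}

Let the entries of the link matrix $H$ and of $\Sigma\in\cL$ be independent indeterminates. Lemma \ref{lem:rank}, applied to $G^+$, gives
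\begin{equation}\label{eq:rank}
\operatorname{rank}\big[\,B[J,Z]\ \ \Psi[J,W]\,\big]=\lambda(Z\cup W^+,J)\qquad(J,Z,W\subset V).
\end{equation}
Call $w\in\Gamma(v)$ \emph{indispensable for $v$} if removing $w^+$ from $R_\Gamma(v)\cup\Gamma(v)^+$ lowers $r_v$. By \eqref{eq:rank}, this says that the column of $w^+$ is outside the span of the other columns. Hence $\Gamma$ is flexible exactly when, for every $v$, all $w\in\Gamma(v)$ are indispensable.

If $\delta_vB$ vanishes on $R_\Gamma(v)$, then $\delta_v\Psi$ vanishes on $N(v)\setminus\Gamma(v)$. So $w$ is indispensable for $v$ exactly when some row $\delta_v$ supported on $Pa(v)$ satisfies
\begin{equation}\label{eq:witness}
\delta_vB=0\ \text{ on }R_\Gamma(v),\qquad \delta_v\Psi=e_w\ \text{ on }N(v).
\end{equation}

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $\Gamma$ be the set of all unconfounded pairs.
\item While some $w\in\Gamma(v)$ is not indispensable for $v$, delete $\{v,w\}$ from $\Gamma$.
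\item Return $\Gamma$.
\end{enumerate}

\noindent\textbf{Proof of Lemma \ref{lem:prune}:} The output is flexible. A solution of \eqref{eq:witness} remains a solution when $\Gamma$ is enlarged. By induction, the algorithm never deletes a pair that belongs to a flexible set.

Given a maximum flow for $v$, the node $w$ is indispensable exactly when $w^+$ cannot be reached from the common source in the residual network. One flow therefore tests all of $\Gamma(v)$. There are $O(n^2)$ deletions, and each changes the flow problems of only two nodes. \qed

\section{The Generic Set}\label{app:generic}

List the entries $H_{vp}$ with $p\to v$ and the entries $\Sigma_{vw}$ with $w\in S(v)$ as $\theta^{(1)},\dots,\theta^{(m)}$. Both $\Sigma_{vw}$ and $\Sigma_{wv}$ occur in the list. Call $\theta\in\mathbb B$ \emph{free} if no nonzero polynomial with coefficients in $\W_-$ vanishes, as an element of $\W$, at $(\theta^{(1)},\dots,\theta^{(m)})$.

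The ring $\W_-$ is a domain, since its elements extend holomorphically to $|z|>1$. If $\theta$ is free, the ring $\W_-[\theta]$ generated by $\W_-$ and these entries is a polynomial ring, so it is also a domain. Some prime ideal of $\W$ then avoids its nonzero elements. Passing to the quotient gives the following fact.

\medskip\noindent\textbf{(F)} \emph{For free $\theta$, there is a homomorphism from $\W$ to an algebraically closed field $\K$ of characteristic zero that is injective on $\W_-[\theta]$.}

\begin{lemma}\label{lem:free}
The free models form a generic set.
\end{lemma}
\pf \emph{Step 1: the non-free points form a countable union of closed sets.} Let $Z_d$ be the set of $\theta$ that satisfy a relation $\sum_{|\alpha|\le d}g_\alpha\theta^\alpha=0$ with $g_\alpha\in\W_-$ and $\sum\|g_\alpha\|\le1$, in which some coefficient of some $g_\alpha$ at an index in $[-d,0]$ has modulus at least $1/d$. The non-free points form $\bigcup_dZ_d$. Along a convergent sequence in $Z_d$, pass to a subsequence on which each $g_\alpha$ converges coefficientwise. Both bounds persist in the limit. The relation persists coefficient by coefficient, by dominated convergence. So $Z_d$ is closed.

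\emph{Step 2: a free point.} Take distinct $c_1,\dots,c_m\in(0,1)$ and put $f_i=\log(1-c_iz)\in\W_+$. Suppose that $\sum g_\alpha f^\alpha=0$ on the circle, with $g_\alpha\in\W_-$. The left side is holomorphic in a thin annulus outside the circle and continuous up to the circle, so it vanishes in that annulus. Continuation within $|z|>1$ around $1/c_i$ adds $2\pi j$ to $f_i$ and fixes all the other functions. Thus, for each $z$ in the annulus, the polynomial $\sum g_\alpha(z)x^\alpha$ vanishes on $f(z)+2\pi j\mathbb Z^m$. Hence all $g_\alpha$ are zero.

Put $\varphi^{(i)}=f_i$ for a link entry. For a noise entry put $\varphi^{(i)}=f_i+f_{i'}^*$, where $i'$ indexes the transposed entry. Then $\varphi\in\mathbb B$, and $\varphi$ is free because $f_{i'}^*\in\W_-$.

\emph{Step 3: lines parallel to $\varphi$.} Apply (F) to $\varphi$. The field $\K$ has derivations $\partial_1,\dots,\partial_m$ that vanish on $\W_-$ and satisfy $(\partial_i\varphi^{(k)})_{i,k}=I$. For $\theta\in\mathbb B$ and $t\in\R$, the Jacobian of $\theta+t\varphi$ is $(\partial_i\theta^{(k)})_{i,k}+tI$. It is singular for at most $m$ values of $t$. If $\theta+t\varphi$ is not free, its image in $\K$ satisfies a nonzero relation over $\W_-$. Differentiating a relation of least degree shows that the Jacobian is singular. \qed

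\section{Proof of Theorem \ref{thm:main}: Sufficiency}\label{app:suff}

Let $\theta$ and $\tilde\theta$ be equivalent. Put $\delta=H-\tilde H$ and $T=\tilde AB=I+\delta B$. Then
\begin{equation}\label{eq:T}
\tilde A=TA,\qquad\tilde\Sigma=T\Sigma T^*.
\end{equation}
We will show that $T_v$ vanishes on $R(v)$ when $\theta$ is free.

A \emph{pattern} $P$ assigns to each $v$ a set $P(v)\ni v$ such that $l\in P(v)$ implies $P(l)\subset P(v)$. A matrix \emph{has pattern} $P$ if each row $v$ is supported on $P(v)$. Such matrices form an algebra.

\subsection{Excluding Permutations}

\begin{lemma}\label{lem:perm}
Let $Q$ be a pattern, and let $\g$ be the span of $\{E_{lw}:l\in Q(w)\}$ over a field containing the entries of $T^*$. If conjugation by $T^*$ preserves $\g$, then $T$ has pattern $Q$.
\end{lemma}
\pf The $\g$-invariant subspaces of column vectors are the coordinate subspaces of those sets $J$ with $Q(w)\subset J$ for all $w\in J$. The matrix $T^*$ permutes these subspaces. So there is a size-preserving permutation $\pi$ of these sets with $T[J,V\setminus\pi J]=0$. Since each $Q(w)$ is such a set, it suffices to show that $\pi$ is the identity.

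Evaluate $A$, $\tilde A$ and $T$ at $z=0$. By Assumption \ref{as:loops}, there is a positive vector $d$ with $|H|d<d$. For a set $J$, the matrix $C=A[J,J]^{-1}H[J,J^c]$ satisfies
\[
|C|\,d_{J^c}\le(I-|H[J,J]|)^{-1}\,|H[J,J^c]|\,d_{J^c}<d_J.
\]
A determinant is bounded in modulus by the product of its absolute row sums. With $d^J=\prod_{i\in J}d_i$, it follows that for $K\ne J$ of the same size,
\[
a(J,K):=\left|\frac{\det A[J,K]}{\det A[J,J]}\right|=\big|\det C[J\setminus K,K\setminus J]\big|<\frac{d^J}{d^K}.
\]
The product of the numbers $a$ around any nontrivial cycle of sets is therefore less than one. The same holds for the numbers $\tilde a$ defined from $\tilde A$. But $\tilde A[J,V]=T[J,\pi J]\,A[\pi J,V]$ gives $\tilde a(J,\pi J)\,a(\pi J,J)=1$. Multiplying over a nontrivial orbit of $\pi$ gives a contradiction. \qed

\subsection{The Variety of a Pattern}

Work over an algebraically closed field $\K$ of characteristic zero, and fix a pattern $P$. Let $\cV_P$ be the Zariski closure of the image of
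\begin{equation}\label{eq:param}
(M,A,\Sigma)\longmapsto(MA,M\Sigma).
\end{equation}
Here $M$ ranges over the invertible matrices with pattern $P$, $A$ ranges over the invertible matrices for which $I-A$ is a link matrix, and $\Sigma$ ranges over $\cL$. The variety $\cV_P$ is irreducible and defined over $\mathbb Q$. It is invariant under left multiplication of both components by any such $M$.

Let $\g_P$ be the set of matrices $\eta$ for which the vector field $(x,y)\mapsto(0,y\eta)$ is tangent to $\cV_P$, meaning that it preserves the ideal of $\cV_P$. This is a Lie algebra. It contains the diagonal matrices, because scaling columns preserves $\cL$. Decomposing it under the adjoint action of the diagonal matrices shows that it is spanned by the matrix units it contains. Since $[E_{kl},E_{lw}]=E_{kw}$ for $k\ne w$, the sets
\[
Q_P(w)=\{l:E_{lw}\in\g_P\}
\]
form a pattern.

\begin{lemma}\label{lem:pattern}
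If $P(w)\subset Q_P(w)$ for all $w$, then $P(v)\cap R(v)=\emptyset$ for all $v$.
\end{lemma}
\pf In characteristic zero, a dominant morphism of irreducible varieties has surjective differential on a dense open set \cite[III.10.5]{hartshorne}. By left invariance, \eqref{eq:param} has this property at $(I,A,\Sigma)$ for Zariski-generic $(A,\Sigma)$. Choose such a point at which all ranks in \eqref{eq:rank} are attained and all permitted entries of $\Sigma$ are nonzero. The tangent space of $\cV_P$ at $(A,\Sigma)$ consists of the pairs
\begin{equation}\label{eq:tangent}
(\xi A-\beta,\ \xi\Sigma+\Delta),
\end{equation}
where $\xi$ has pattern $P$, $\beta$ is a link matrix, and $\Delta\in\cL$.

Define $\Gamma(w)=S(P(w))\cap N(w)$. Let $v\in\Gamma(w)$, and choose $l\in P(w)$ with $v\in S(l)$. Then $E_{lw}\in\g_P$, so $(0,\Sigma E_{lw})$ has the form \eqref{eq:tangent}. The first component gives $\xi=\beta B$. Row $v$ of the second component gives
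\begin{equation}\label{eq:row}
\beta_v\Psi=\xi_v\Sigma=\Sigma_{vl}\,e_w\quad\text{on }N(v),\qquad\Sigma_{vl}\ne0.
\end{equation}
In particular $(\xi_v\Sigma)_w\ne0$. So $w\in S(P(v))$, that is, $w\in\Gamma(v)$. Hence $\Gamma$ is symmetric and defines a set of unconfounded pairs.

If $k\in P(v)\cap S(u)$ with $u\in N(v)$, then $u\in\Gamma(v)$. Thus $P(v)\cap R_\Gamma(v)=\emptyset$, and $\beta_vB=\xi_v$ vanishes on $R_\Gamma(v)$. Together with \eqref{eq:row}, this gives \eqref{eq:witness} after scaling. So $\Gamma$ is flexible. It follows that $\Gamma\subset\Gamma_{\max}$ and $R(v)\subset R_\Gamma(v)$, which proves the lemma. \qed

\subsection{Completing the Proof}

Let $\theta$ be free, and let $P$ be the smallest pattern that $T$ has. Map everything to the field $\K$ of (F). By \eqref{eq:T},
\[
(A,\Sigma T^*)=(T^{-1}\tilde A,\,T^{-1}\tilde\Sigma)\in\cV_P.
\]
Let $f$ be a polynomial with rational coefficients that vanishes on $\cV_P$. The entries of $T^*$ lie in $\W_-$, so $f(A,\Sigma T^*)=0$ is a polynomial relation for $\theta$ over $\W_-$. By freeness it holds identically. That is, with $T^*$ held fixed, $(A_1,\Sigma_1T^*)\in\cV_P$ for \emph{all} $A_1,\Sigma_1$ allowed in \eqref{eq:param}.

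By left invariance and closure, the invertible linear map $(x,y)\mapsto(x,yT^*)$ sends $\cV_P$ into itself. It is onto because $\cV_P$ is irreducible. Hence conjugation by $T^*$ preserves $\g_P$. By Lemma \ref{lem:perm}, $T$ has pattern $Q_P$, so $P(w)\subset Q_P(w)$ by minimality of $P$. By Lemma \ref{lem:pattern}, $T_v$ vanishes on $R(v)$. Since $v\notin R(v)$,
\begin{equation}\label{eq:linear}
\delta_vB=0\quad\text{on }R(v),\qquad v\in V.
\end{equation}

The link entries of $H$ are algebraically independent over $\mathbb Q$. So the submatrices of $B$ have the ranks \eqref{eq:rank} over the fraction field of $\W_+$.

If test (a) holds, row $p$ of $B[Pa(v),R(v)]$ is outside the span of the other rows. Then \eqref{eq:linear} gives $\delta_{vp}=0$.

If test (b) holds, then for $v\in D$ the columns of $B[Pa(v),U]$ lie in the column span of $B[Pa(v),R(v)]$. Hence $T[D,U]=(\delta B)[D,U]=0$. All parents of nodes in $D$ lie in $D\cup U$, so $(AB)[D,U]=0$ gives
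\begin{equation}\label{eq:F}
B[D,U]=F\,B[U,U].
\end{equation}
The matrix $B[U,U]$ is invertible, since its determinant is $\det A[U^c,U^c]/\det A$. Finally,
\[
0=T[D,U]=\tilde A[D,D]\,(F-\tilde F)\,B[U,U],
\]
so $\tilde F=F$. With Lemma \ref{lem:free}, this proves sufficiency. \qed

\section{Proof of Theorem \ref{thm:main}: Necessity}\label{app:nec}

We find a direction at a static model that changes the effect and preserves the spectrum. We then extend it to a vector field on a full neighborhood in $\Theta$. First we check that symmetry of $\Sigma$ does not lower the relevant ranks.

\begin{lemma}\label{lem:sym}
Let $C$ be a real matrix with columns indexed by $V$, and let $W\subset V$. If $C\,\Sigma[V,W]$ has rank $|W|$ for some real $\Sigma\in\cL$, then it has rank $|W|$ for all symmetric $\Sigma\in\cL$ outside a proper algebraic subset.
\end{lemma}
\pf We may assume that $C$ has $|W|$ rows. By the Cauchy--Binet formula, there is a set $J$ of $|W|$ independent columns of $C$ and a bijection $\sigma:W\to J$ with $\sigma(w)\in S(w)$. The arrows $w\mapsto\sigma(w)$ form disjoint cycles and paths. Replace the cycles by fixed points. Let $\Sigma$ have ones at the positions $(w,\sigma(w))$ and $(\sigma(w),w)$, and zeros elsewhere. Each path contributes a triangular block, so $\det\Sigma[J,W]=\pm1$. Now replace $\Sigma_{kl}$ by $t_kt_l\Sigma_{kl}$. Distinct terms in the Cauchy--Binet sum carry distinct monomials in $t$, so the sum is a nonzero polynomial. \qed

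Let $\Gamma=\Gamma_{\max}$. Fix a constant link matrix $H^\circ$ whose permitted entries are small, real and algebraically independent over $\mathbb Q$. In Steps 1 and 2, $A$ and $B$ are evaluated at $H^\circ$. Let $\cK$ be the space of real link matrices that satisfy \eqref{eq:linear}. The rows of an element of $\cK$ can be chosen independently.

\emph{Step 1: some entry of a failing effect has a differential $\ell$ that is nonzero on $\cK$.} If (a) fails, row $p$ of $B[Pa(v),R(v)]$ is a combination of the other rows. So $\ell(\delta)=\delta_{vp}$ is nonzero on $\cK$. If (b) fails at $v\in D$, there is $\delta\in\cK$ whose only nonzero row is $v$ and for which $\delta_vB$ is nonzero on $U$. By \eqref{eq:F},
\[
dF(\delta)=A[D,D]^{-1}\,(\delta B)[D,U]\,B[U,U]^{-1}.
\]
Some $y\in Y$ is reached from $v$ by a path inside $D$. Then $(A[D,D]^{-1})_{yv}\ne0$ by Lemma \ref{lem:rank}, so row $y$ of $dF(\delta)$ is nonzero.

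\emph{Step 2: a static direction.} For real symmetric $\Sigma\in\cL$, define $\Lambda_\Sigma:\cK\to\R^\Gamma$ by
\[
(\Lambda_\Sigma\delta)_{\{v,w\}}=(\delta B\Sigma)_{vw}+(\delta B\Sigma)_{wv}.
\]
Let $\mathcal O$ be the set of positive definite such $\Sigma$ for which, for every $v$, the restriction of $\delta_vB\Sigma$ to $\Gamma(v)$ takes all values as $\delta$ ranges over $\cK$. By flexibility, \eqref{eq:rank} and Lemma \ref{lem:sym}, $\mathcal O$ is open and nonempty. For $\Sigma\in\mathcal O$ the map $\Lambda_\Sigma$ is onto. We claim that there are $\Sigma^\circ\in\mathcal O$ and $\delta^\circ\in\ker\Lambda_{\Sigma^\circ}$ with $\ell(\delta^\circ)\ne0$.

Suppose not. Then $\ell=\mu(\Sigma)\cdot\Lambda_\Sigma$ throughout $\mathcal O$, for a unique nonzero $\mu(\Sigma)\in\R^\Gamma$ that depends smoothly on $\Sigma$. Regard $\mu$ as a symmetric matrix supported on $\Gamma$. Fix $\Sigma\in\mathcal O$ and a pair with $\mu_{vw}\ne0$. Choose $\delta\in\cK$, zero outside rows $v$ and $w$, such that $\xi=\delta B$ satisfies
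\[
\xi_v\Sigma=e_w\ \text{ on }\Gamma(v),\qquad\xi_w\Sigma=-e_v\ \text{ on }\Gamma(w).
\]
Then $\Lambda_\Sigma\delta=0$. Keep $\delta$ fixed, and differentiate $\ell(\delta)=\mu(\Sigma)\cdot\Lambda_\Sigma\delta$ in a symmetric direction $\Delta\in\cL$. This gives
\[
\sum_u\mu_{vu}(\xi_v\Delta)_u+\sum_u\mu_{wu}(\xi_w\Delta)_u=0.
\]
Since $(\xi_v\Sigma)_w=1$, some $k\in S(w)$ has $\xi_{vk}\ne0$. Choose $k=w$ if possible, and take $\Delta=E_{kw}+E_{wk}$. The second sum vanishes because $\mu_{ww}=\mu_{wk}=0$. The first sum is $\mu_{vw}\xi_{vk}+\mu_{vk}\xi_{vw}$. It equals $2\mu_{vw}\xi_{vk}$ if $k=w$, and $\mu_{vw}\xi_{vk}$ otherwise. In both cases it is nonzero, which proves the claim.

\emph{Step 3: a flow of equivalent models.} Put $\theta^\circ=(H^\circ,\Sigma^\circ)\in\Theta$. The matrix $B[Pa(v),R(v)]$ has its largest possible rank at $H^\circ$. Cramer's rule therefore gives a basis of its left kernel, written as the rows of a matrix $C_v(H)$, whose entries are rational in $H$ and defined at $H^\circ$. For $\theta\in\Theta$ near $\theta^\circ$, the denominators are close to nonzero constants. So $C_v(H)$ has entries in $\W_+$ and depends smoothly on $\theta$.

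For a family $u=(u_v)$ of row vectors over $\W_+$, let $\delta$ be the link matrix with rows $u_vC_v(H)$. Then $(\delta\Psi)_{vw}=0$ for every unconfounded pair outside $\Gamma$. Define
\[
\Lambda_\theta u=\big((\delta\Psi+\Psi^*\delta^*)_{vw}\big)_{\{v,w\}\in\Gamma,\ v<w}\ \in\W^\Gamma.
\]
At $\theta^\circ$, the entries $(\delta\Psi)_{vw}$ with $w\in\Gamma(v)$ can be prescribed arbitrarily in $\W_+$, because $\Sigma^\circ\in\mathcal O$. Every $f\in\W$ splits boundedly as $f_1+f_2^*$ with $f_1,f_2\in\W_+$. Hence $\Lambda_{\theta^\circ}$ has a bounded right inverse $\Xi$. Let $u^\circ$ represent $\delta^\circ$. Near $\theta^\circ$, the map
\[
u(\theta)=u^\circ-\Xi(\Lambda_\theta\Xi)^{-1}\Lambda_\theta u^\circ
\]
is smooth, lies in $\ker\Lambda_\theta$, and satisfies $u(\theta^\circ)=u^\circ$. With the corresponding $\delta=\delta(\theta)$, the equations
\[
\dot H=\delta,\qquad\dot\Sigma=-\delta\Psi-\Psi^*\delta^*
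\]
define a smooth vector field with values in $\mathbb B$. Along its integral curves,
\[
\dot\Phi=B(\delta\Psi+\Psi^*\delta^*+\dot\Sigma)B^*=0.
\]
The derivative of the chosen entry of the effect is $\ell(\delta^\circ)\ne0$ at $\theta^\circ$, so it is nonzero on a neighborhood. Generic sets are dense, so the effect is not generically identifiable. \qed

\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

\subsection{Necessity}

If $\Gamma_{\max}(v)\ne\emptyset$, then $r_v(R(v))<|Pa(v)|$. Some link then fails its test, and Theorem \ref{thm:main} gives an open set with no regular model.

Suppose instead that $r_v(N(v)^+)<|Pa(v)|$. Take a model whose entries are trigonometric polynomials. By \eqref{eq:rank}, the rational matrix $\Psi[Pa(v),N(v)]$ has a nonzero polynomial left null vector $\delta_v$. Adding a small multiple of $\delta_v$ to row $v$ of $H$ preserves the required zeros of $A\Phi A^*$. So this model lies on a segment of equivalent models. Such models are dense, and hence no model is regular.

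\subsection{Sufficiency}

Assume both conditions. Then $R(v)=S(N(v))$, and dropping the first edge of each path gives $r_v(R(v))=|Pa(v)|$. This proves the last assertion of the theorem. Choose $W_v\subset N(v)$ with $|W_v|=r_v(W_v^+)=|Pa(v)|$, and put $M_v=\Psi[Pa(v),W_v]$.

\emph{Step 1: on a dense open subset of $\Theta$, each $M_v(z)$ is invertible on the whole circle.} Openness is clear, so fix $v$. Consider the polynomial
\[
p(H,\Sigma)=\det\big[\,A[V,V\setminus Pa(v)]\ \ \Sigma[V,W_v]\,\big]=\pm\det A\,\det M_v.
\]
By \eqref{eq:rank} and Lemma \ref{lem:sym}, it is not identically zero for real $H$ and symmetric $\Sigma$. Let $\mathcal Y$ be the real vector space of complex link matrices $H$ and Hermitian $\Sigma\in\cL$. We show that the zeros of $p$ with $\Sigma$ positive definite have real codimension at least two in $\mathcal Y$.

Let $q$ be an irreducible factor of $p$ over $\mathbb C$. Its complex conjugate on $\mathcal Y$ is a polynomial $\bar q$ in $\bar H$ and $\Sigma^T$. The zeros of $q$ are common zeros of $q$ and $\bar q$, so they have codimension at least two unless $\bar q$ is proportional to $q$. Suppose that it is. Then $q$ does not involve $H$. Since $p$ is linear and homogeneous in each column of $\Sigma[V,W_v]$, the factor $q$ is linear and homogeneous in each column of some set $K$ and involves no other column. The cofactor $p/q$ does not involve the columns $K$. By proportionality, $q$ is also linear and homogeneous in each row in $K$. Laplace expansion gives $p=\sum_Jc_J\det\Sigma[J,K]$, where the $c_J$ do not involve the columns $K$. Comparing the terms whose entries from the columns $K$ lie in the rows $K$ gives $q\cdot(p/q)=c_K\det\Sigma[K,K]$. So $q$ is proportional to a principal minor, which is nonzero when $\Sigma$ is positive definite.

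Now approximate a given model by trigonometric polynomials, and add a small perturbation in $\mathbb B$ with lags at most one. Almost every perturbation makes $p$ nonzero at $z=\pm1$. At any other $z$ on the circle, evaluation maps the space of perturbations onto $\mathcal Y$, because $a+bz$ takes every complex value for real $a,b$. The pairs (perturbation, $z\ne\pm1$) at which $p$ vanishes thus form a semialgebraic set of codimension at least two. Its projection to the perturbations has measure zero. This proves density.

\emph{Step 2: the linearization is injective at free models.} For a link matrix $\delta$ over $\W_+$, let $\Lambda\delta$ list the entries $(\delta\Psi+\Psi^*\delta^*)_{vw}$ with $w\in N(v)$. Let $\theta$ be free and suppose that $\Lambda\delta=0$. Put $\xi=\delta B$, and let $P$ be the smallest pattern that $\xi$ has. Then $\Delta=\xi\Sigma+\Sigma\xi^*$ lies in $\cL$. Over the field of (F),
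\[
(0,\Sigma\xi^*)=(-\xi A+\delta,\ -\xi\Sigma+\Delta)
\]
lies in the image of the differential of \eqref{eq:param}, so it is tangent to $\cV_P$ at $(A,\Sigma)$. The tangency equations are polynomial relations for $\theta$ over $\W_-$, so they hold identically. By left invariance, $\xi^*\in\g_P$. Thus $\xi$ has pattern $Q_P$, and Lemma \ref{lem:pattern} gives \eqref{eq:linear}. Since $r_v(R(v))=|Pa(v)|$, we get $\delta=0$.

\emph{Step 3: a lower bound.} Let $\theta$ be free and in the set of Step 1. Such models are dense. By Wiener's lemma, $M_v^{-1}$ has entries in $\W$. Let $\Pi$ be the projection onto nonnegative lags. Viewing $\delta_v$ as a vector indexed by $Pa(v)$,
\[
\Pi\big((\Lambda\delta)[v,W_v]\,M_v^{-1}\big)=\delta_v+\Pi\big((\Psi^*\delta^*)[v,W_v]\,M_v^{-1}\big).
\]
The last term is built from Hankel operators $g\mapsto\Pi(fg^*)$ on $\W_+$, with $f\in\W$. Such an operator has norm at most $\|f\|$, and it has finite rank if $f$ is a trigonometric polynomial. So it is compact. If unit vectors $\delta^{(i)}$ satisfied $\Lambda\delta^{(i)}\to0$, the display would give a convergent subsequence, contradicting Step 2. Hence $\Lambda$ is bounded below.

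The derivative of $\Phi$ is $(\delta,\Delta)\mapsto B(\delta\Psi+\Psi^*\delta^*+\Delta)B^*$. The entries of the middle factor at unconfounded pairs control $\delta$, and the remaining entries then control $\Delta$. So the derivative is bounded below. It depends continuously on $\theta$, and the mean value inequality shows that $\theta$ is regular. \qed

\section{Proof of Proposition \ref{prop:fir}}\label{app:fir}

For almost every $\Sigma$ in the class, the functions $z^s\Sigma_{kl}$ with $|s|\le nL$ and $l\in S(k)$ are linearly independent. Indeed, this condition is Zariski open. It holds for $\Sigma_{kl}=z^{a_{kl}}+z^{-a_{lk}}$, where the $a_{kl}\le L'$ are distinct positive multiples of $2nL+1$.

Let $\tilde\theta$ be an equivalent model with $\deg\tilde H\le L$. The entries of $(\det A)T$ are polynomials of degree at most $nL$. For $w\in N(v)$, equation \eqref{eq:T} gives $\sum_{k,l}T_{vk}(T_{wl})^*\Sigma_{kl}=0$. After clearing denominators, linear independence gives $T_{vk}(T_{wl})^*=0$ whenever $l\in S(k)$. This is the condition that \cite{tramontano} obtains from non-Gaussianity. It says that $T\cL T^*=\cL$ over $\R(z)$.

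Conjugation by $T^*$ therefore preserves $\{\eta:\cL\eta\subset\cL\}$, which is spanned by the $E_{lw}$ with $S(l)\subset S(w)$. By Lemma \ref{lem:perm}, $T_v$ vanishes on $S(N(v))$, and this set contains $R(v)$. So \eqref{eq:linear} holds. For almost every $H$, the submatrices of $B$ have the ranks \eqref{eq:rank} over $\R(z)$, and the argument following \eqref{eq:linear} applies unchanged. \qed

\end{document}
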